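# Small Separator Summaries Give Fast CONGEST Algorithms: Tight Worst-Case Tradeoffs for Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that whenever a graph is split along $k$ vertices, a side with $\nu$ vertices can be replaced, for the purpose of solving a given problem, by a deterministic summary of $\widetilde O((k+1)^\alpha\nu^\beta)$ bits, where $\alpha\ge1$ and $0\le\beta\le1$. We prove that this property alone gives a randomized CONGEST algorithm, with unrestricted local computation, for every network and every bandwidth $B$. On $n$ nodes and diameter $D$ it takes
$$\widetilde O\Big(D+\min\Big\{\frac{n^2}{B},\ \frac{n^{\gamma}}{B}+\Big(\frac{n^{\alpha+\beta}}{B}\Big)^{\frac1{\alpha+1}}\Big\}\Big)\ \text{ rounds, where }\ \gamma=\max\Big\{1,\,2-\frac{2-\beta}{\alpha}\Big\}.$$
For each $(\alpha,\beta)$, some problem with such summaries matches this bound up to polylogarithmic factors, for all $B$ and all diameters that are at least logarithmic.

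For the same diameters, Minimum Weight Cycle and matrix singularity have round complexity $\widetilde\Theta(D+n/B+(n^2/B)^{1/3})$. They are therefore bandwidth efficient up to $B=\sqrt n$ and only bandwidth sensitive beyond it. The upper bound also holds for constructing a maximum matching in a general graph.

## 1 Introduction

### 1.1 Context

In the CONGEST$_B$ model a link carries $B$ bits per round. Most algorithms are designed for $B=O(\log n)$. Olivetti [1] asked how the round complexity changes as $B$ grows, and in particular how much bandwidth a task needs to be solvable in diameter time. He exhibited three behaviors:

- unweighted All Pairs Shortest Path is *bandwidth efficient*, with complexity $\widetilde\Theta(D+n/B)$;
- Minimum Spanning Tree is *bandwidth sensitive*, with complexity $\widetilde\Theta(D+\sqrt{n/B})$;
- a pointer chasing problem is *bandwidth insensitive* over a wide range of $B$.

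Each upper bound uses an algorithm specific to its problem. The lower bounds have a common source: if two parties need many bits to solve the problem across a narrow part of the graph, the network is slow.

We study the converse. If a short message suffices across every narrow part, must the network be fast? This is not evident. A network may have no good separators, its nodes do not know where the bottlenecks are, and the routes with enough capacity may be too long to use.

### 1.2 Our Results

A problem has *exponents* $(\alpha,\beta)$ if it has summaries of the size given in the abstract. This is a bound on deterministic one-way communication, defined in Section 3. It says nothing about how summaries are found or moved through a network. With $\gamma$ as above, put
$$\Phi_{\alpha,\beta}(n,B)=\min\Big\{\frac{n^2}{B},\ \frac{n^{\gamma}}{B}+\Big(\frac{n^{\alpha+\beta}}{B}\Big)^{\frac1{\alpha+1}}\Big\}.$$
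For all fixed $\alpha\ge1$ and $0\le\beta\le1$ we prove the following.

- Every problem with exponents $(\alpha,\beta)$ can be solved in $\widetilde O(D+\Phi_{\alpha,\beta})$ rounds with high probability (Theorem 1).
- Some problem with these exponents needs $\widetilde\Omega(D+\Phi_{\alpha,\beta})$ rounds for every $B$ and every $D\ge c\log n$, where $c$ is a constant (Theorem 8).

This answers the question about diameter time for whole classes of problems. Bandwidth
$$\min\{n^2/D,\ \ n^\gamma/D+n^{\alpha+\beta}/D^{\alpha+1}\}$$
always suffices for $\widetilde O(D)$ rounds. For $D\ge c\log n$, the hardest problem of the class needs it, up to polylogarithmic factors.

The upper bound also has content for $B=O(\log n)$. Every problem whose summaries are polynomial in the separator size has a truly subquadratic algorithm, and quadratic summaries give $\widetilde O(n)$ rounds.

We then apply the theorem to concrete problems. The lower bounds in the table are for $D\ge c\log n$.

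| Problem | Exponents | Rounds |
|---|---|---|
| Minimum Weight Cycle, directed or undirected | $(2,0)$ | $\widetilde\Theta(D+n/B+(n^2/B)^{1/3})$ |
| Singularity, rank and determinant over $\mathbb F_p$, $p\le\mathrm{poly}(n)$ | $(2,0)$ | $\widetilde\Theta(D+n/B+(n^2/B)^{1/3})$ |
| Maximum matching in general graphs | via rank | $\widetilde O(D+n/B+(n^2/B)^{1/3})$ |
| Integer determinant, exact number of spanning trees | $(1,1)$ | $\widetilde O(D+n/\sqrt B)$ |
| Exact (red–blue) Matching, decision version | via determinant | $\widetilde O(D+n/\sqrt B)$ |

The first two rows show that a classical problem can change class. Ignoring $D$ and logarithms, its speedup is $B$ up to $B=\sqrt n$, and $(nB)^{1/3}$ from there to $B=n^2$.

The general bound is optimal for each class, but individual members can be easier. For instance, connectivity of a marked subgraph has exponents $(1,0)$ and is solved in $\widetilde O(D+\sqrt{n/B})$ rounds by the MST algorithm of [1].

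## 2 Related Work

Two-party reductions give lower bounds through small cuts [2] and through long paths joined by a shallow tree [3, 4]. Censor-Hillel et al. [5] used them to prove near-quadratic bounds. They and Bachrach et al. [6] also gave two-party protocols that limit what such reductions can prove, without turning these protocols into distributed algorithms. Some restriction on the protocols is to be expected: Draisma et al. [7] found a hard three-party function all of whose two-party splits are easy for randomized protocols.

Our notion of summary is a quantitative form of the Myhill–Nerode equivalence of graphs with a boundary [8]. Combining summaries along separators is the idea behind nested dissection [9] and Courcelle's theorem, which has a CONGEST version for networks of bounded treewidth [10]. Ben Basat et al. [11] simulate mergeable summaries of a fixed size $M$ in $\widetilde O(D+M)$ rounds. For the problems in our table $M$ would be about $n^2$, so our gain comes from letting the size follow the separator. Forster et al. [12] use approximate Schur complements to solve Laplacian systems on arbitrary networks.

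For $B=O(\log n)$, Minimum Weight Cycle takes $\widetilde\Theta(n)$ rounds [13], and a maximum matching can be found in $\widetilde O(n)$ rounds [14]. Rank and determinant have been studied in the congested clique [15]. We know of no earlier tight bandwidth tradeoffs for these problems on general networks. Storing quadratically many bits at the ends of long paths, as our lower bounds do, was used by Chang et al. [16] for replacement paths.

Our algorithm borrows several ideas: distributed expander decomposition [17], routing by random walks [18], collecting an expander at a node of high degree [19], random delays [20], boundary-linked decompositions [21], shortening flows in expanders [22], and tree contraction [23]. Its main new step is Lemma 7, which orders the merges along a Gomory–Hu tree so that every summary has enough short paths to travel on.

## 3 Model and Definitions

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and diameter at most $D$. Nodes know $n$. In each synchronous round they may send $B\ge1$ bits over each edge, and local computation is unrestricted. Each edge has a label of $O(\log n)$ bits, known to its endpoints, which may encode weights, directions or inputs of the endpoints.

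The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $n$. A *packet* has $O(\log n)$ bits. Any $q$ packets can be broadcast over a BFS tree in $\widetilde O(D+q/B)$ rounds. All our bounds allow the identifiers to be broadcast, so we take $V=\{1,\dots,n\}$.

A *problem* $f$ assigns a value to every labelled multigraph on $V$, loops allowed. It is solved when all nodes output $f(G)$. Multigraphs appear only so that the sum $F+R$, the disjoint union of two edge sets, is always a valid argument. Our upper bounds hold with high probability. Our lower bounds hold for success probability $2/3$, even with shared randomness.

A *separation* is a pair $(W,X)$ with $X\subseteq W\subseteq V$. Its *interior* is $I=W\setminus X$. Two labelled multigraphs $F,F'$ on $W$ are *equivalent* if
$$f(F+R)=f(F'+R)\quad\text{for every labelled multigraph }R\text{ on }V\setminus I.$$
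The *summary* of a simple graph $F$ on $W$ is its equivalence class. Let $s(W,X)$ be the number of bits needed to name one of the classes that contain a simple graph. In other words, if Alice holds $F$ and Bob holds $R$, then $s(W,X)$ is the length of the shortest deterministic message from Alice that lets Bob compute $f(F+R)$. The finite table of these classes is part of the algorithm.

**Definition.** The problem $f$ has *exponents* $(\alpha,\beta)$ if $s(W,X)=\widetilde O((|X|+1)^\alpha|W|^\beta)$, uniformly over all separations.

## 4 Problems with Small Summaries

This section proves the general upper bound.

**Theorem 1.** *Fix $\alpha\ge1$ and $0\le\beta\le1$. For every $B\ge 1$, every problem with exponents $(\alpha,\beta)$ can be solved in the CONGEST$_B$ model in $\widetilde O(D+\Phi_{\alpha,\beta}(n,B))$ rounds, with high probability.*

Broadcasting all edges takes $\widetilde O(D+n^2/B)$ rounds. It therefore suffices to give, for each integer $1\le T\le n$, an algorithm that takes
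$$\widetilde O\Big(D+T+\frac{n^\gamma}{B}+\frac{(n/T)^\alpha n^\beta}{B}\Big)\tag{1}$$
rounds, and to choose $T=\lceil(n^{\alpha+\beta}/B)^{1/(\alpha+1)}\rceil$.

Alice can always send her whole graph, so $s(W,X)=\widetilde O(|W|^2)$. Take the geometric mean of the assumed bound and this one, with weights $1/\alpha$ and $1-1/\alpha$. The result is $s(W,X)=\widetilde O((|X|+1)|W|^{2-(2-\beta)/\alpha})$. Hence there is an integer $\rho_0=\widetilde O(n^{\gamma-1})$ with
$$s(W,X)\le\rho_0\,(|X|+1)\,|W|.\tag{2}$$
We take $\rho_0$ large enough that a labelled edge fits in $\rho_0$ bits.

The algorithm has four steps:

1. partition the edges into expanders, called *cells*, and let every node learn how the cells overlap;
2. group the cells into *regions* that share few vertices;
3. merge the summaries inside each region, using short paths;
4. merge the summaries of the regions along a BFS tree.

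### 4.1 Cells

Chang and Saranurak [17, Theorem 1.5] give an algorithm that finds, with high probability and in polylogarithmically many rounds, vertex-disjoint subgraphs of conductance at least $\phi=1/\mathrm{polylog}\,n$ that together contain at least half of the edges. We apply it $O(\log n)$ times, each time to the remaining edges. This partitions $E$ into cells $C=(V_C,E_C)$ of conductance at least $\phi$, with each vertex in $O(\log n)$ cells.

Cells have polylogarithmic diameter. Each elects as its *leader* a vertex whose degree in the cell is the maximum, $\Delta_C$.

**Lemma 2.** *After $\widetilde O(1+n/B)$ rounds of preprocessing, the following task takes $\widetilde O(1+q/B)$ rounds, in all cells simultaneously: deliver a set of packets within $C$, where each $v\in V_C$ is the source or destination of at most $q\deg_C(v)$ of them.*

*Proof.* Let $d(v)$ be the power of two in $[2\deg_C(v),4\deg_C(v))$. Let $P$ be the walk that moves from $v$ to each neighbor in $C$ with probability $1/d(v)$, and otherwise stays. It is lazy and reversible, its stationary distribution $\pi$ is proportional to $d$, and its conductance is at least $\phi/4$. By the conductance bound on mixing [24], there is $\tau=O(\phi^{-2}\log n)$ such that
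$$\pi(v)/2\le P^j(u,v)\le2\pi(v)\quad\text{for all }u,v\text{ and all }j\ge\tau.$$

Each vertex $u$ computes the rows $P^j(u,\cdot)$ for $j\le2\tau$, obtaining each from the previous rows of its neighbors. A row has at most $n$ entries, each a dyadic number of $O(\tau\log n)$ bits. This is the preprocessing.

A packet from $u$ to $v$ follows the walk from $u$ conditioned on being at $v$ at time $2\tau$. The stored rows let each vertex sample the next step. The probability that step $i+1$ crosses an edge from $x$ to $y$ is
$$\frac{P^i(u,x)\,P^{2\tau-i-1}(y,v)}{d(x)\,P^{2\tau}(u,v)}.$$
For $i<\tau$ this is at most $4P^i(u,x)/d(x)=4P^i(x,u)/d(u)$. For $i\ge\tau$ it is at most $4P^{2\tau-i-1}(y,v)/d(v)$. In both cases the sum over all packets is at most $4q$.

The walks are independent, so with high probability every edge carries $O(q+\log n)$ packets in each of the $2\tau$ steps. Different cells share no edges. ∎

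Since $|E_C|\le n\Delta_C$, each leader can collect all edges of its cell in $\widetilde O(1+n/B)$ rounds.

Let $H$ be the bipartite graph whose nodes are the vertices and the cells, with an edge $vC$ whenever $v\in V_C$. For a set $S$ of nodes of $H$, let $\mathrm{vol}(S)$ be the sum of their degrees in $H$. The total volume is $\mu=O(n\log n)$.

In $\widetilde O(D+n/B)$ rounds, all nodes learn $H$, the leaders, the numbers $\Delta_C$ and $|E_C|$, and a BFS tree of $G$. The regions, trees, paths and message lengths chosen below depend only on these data. Every node therefore computes them locally, using a common rule for ties.

**Lemma 3.** *Suppose each packet in a commonly known list is assigned a simple path of $H$, of length at most $h$, between two cells. Suppose each edge of $H$ is used by at most $Q\le\mathrm{poly}(n)$ packets, and at most $Q\Delta_C$ packets start or end at each cell $C$. Then all packets can be delivered from leader to leader in $\widetilde O(h+Q/B)$ rounds.*

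*Proof.* A packet with path $C_0,v_1,C_1,\dots,v_j,C_j$ makes one hop in each of these cells. It goes from the leader of $C_0$ to $v_1$, from $v_1$ to $v_2$, and so on, and finally from $v_j$ to the leader of $C_j$. A vertex $v$ is an endpoint of at most $Q$ hops in $C$, plus $Q\Delta_C$ if it is the leader. This is at most $2Q\deg_C(v)$.

Each packet waits an independent, uniform number of stages in $\{1,\dots,h\}$, and then makes one hop per stage. By a Chernoff bound, each of the at most $2h$ stages satisfies the hypothesis of Lemma 2 with $q=O(Q/h+\log n)$. ∎

For a set $S$ of nodes of $H$, let $F(S)$ be the union of the cells in $S$, and let $W(S)$ be its vertex set. Let $X(S)$ consist of the vertices of $W(S)$ that also lie in a cell outside $S$. Each such vertex is adjacent in $H$ to a cell in $S$ and to a cell outside $S$, so one of its edges crosses the cut. Thus
$$|W(S)|\le\mathrm{vol}(S),\qquad |X(S)|\le\text{the number of edges of }H\text{ leaving }S.\tag{3}$$

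The *summary of $S$* is that of $F(S)$ for the separation $(W(S),X(S))$. A *description of $S$* is a list indexed by a commonly known partition of the cells of $S$. It contains the summary of each part, except that a part consisting of one cell may be given by its edges.

**Lemma 4.** *A description of $S$ determines the summary of $S$.*

*Proof.* Let the parts be $S_1,\dots,S_j$. From the description, choose for each $i$ a graph $F_i$ on $W(S_i)$ equivalent to $F(S_i)$. An interior vertex of $S_i$ lies only in cells of $S_i$. It is therefore interior to $S$ and belongs to no other $W(S_{i'})$.

So, for any $R$ avoiding the interior of $S$, we can replace the graphs $F(S_i)$ by $F_i$ one at a time without changing $f(F(S)+R)$. Hence $F_1+\dots+F_j$ is equivalent to $F(S)$. ∎

### 4.2 Regions

For sets $S\subseteq U$ of nodes of $H$, let $\delta_U(S)$ count the edges from $S$ to $U\setminus S$, and let $b_U(S)$ count the edges from $S$ to nodes outside $U$. Put $\Lambda=\lceil\log_2\mu\rceil$. The next lemma is a simple form of the decomposition in [21].

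**Lemma 5.** *The nodes of $H$ can be partitioned into regions, with at most $2\Lambda\mu/T$ edges between regions, so that every region $U$ and every $S\subseteq U$ with $\mathrm{vol}(S)\le\mathrm{vol}(U)/2$ satisfy*
$$\delta_U(S)\ge\frac{\mathrm{vol}(S)}{T}+\frac{b_U(S)}{4\Lambda}.\tag{4}$$

*Proof.* Start with one region. While some $S\subseteq U$ violates (4), split $U$ into $S$ and $U\setminus S$. A node is on the side $S$ at most $\Lambda$ times, because the volume of its region halves each time.

Let $Y$ be the final number of edges between regions. Over all splits, the values $\mathrm{vol}(S)$ sum to at most $\Lambda\mu$, and the values $b_U(S)$ sum to at most $2\Lambda Y$. Therefore $Y\le\Lambda\mu/T+Y/2$. ∎

By (4), each graph $H[U]$ is connected. Write $\lambda(a,b)$ for the edge connectivity between $a$ and $b$ in $H[U]$, with $\lambda(a,a)=\infty$. We will repeatedly use
$$\lambda(a,c)\ge\min\{\lambda(a,b),\lambda(b,c)\}.\tag{5}$$

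**Lemma 6.** *Let $a\ne b$ be nodes of a region $U$, and let $1\le r\le\lambda(a,b)$ be an integer. Then $H[U]$ contains $r$ simple paths from $a$ to $b$, each of length $O(T\log n)$, such that every edge is on at most two of them.*

*Proof.* Replace each edge by two opposite arcs of capacity $2$ and cost $1$. Take an integral minimum-cost flow of value $r$ from $a$ to $b$. By duality there are integer potentials $\psi$ such that:

- an arc $xy$ that carries flow has $\psi(y)\ge\psi(x)+1$;
- an unsaturated arc $xy$ has $\psi(y)\le\psi(x)+1$.

The flow thus decomposes into $r$ simple paths of length at most $\psi(b)-\psi(a)$, and it uses each edge in only one direction.

For $\psi(a)\le j<\psi(b)$, let $S_j=\{x\in U:\psi(x)\le j\}$. No flow enters $S_j$, so exactly $r$ units leave it. Hence at most $r/2\le\delta_U(S_j)/2$ of the arcs leaving it are saturated. The others end at potential $j+1$. By (4),
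$$\mathrm{vol}(S_{j+1}\setminus S_j)\ge\frac{\delta_U(S_j)}2\ge\frac{\min\{\mathrm{vol}(S_j),\mathrm{vol}(U\setminus S_j)\}}{2T}.$$
Each increment of $j$ therefore multiplies $\mathrm{vol}(S_j)$ by at least $1+1/(2T)$, or multiplies $\mathrm{vol}(U\setminus S_j)$ by at most $1-1/(2T)$. Both volumes are monotone and lie between $1$ and $\mu$ in this range of $j$. So $\psi(b)-\psi(a)=O(T\log n)$. ∎

### 4.3 Merging

The next lemma matches the size of a summary with the number of paths available to it. A cluster with boundary about $w$ has, by (2), a summary of about $\rho_0w$ bits per unit of volume. We move it only to a place that it can reach by $w$ paths. Each path then carries a load proportional to the volume of the cluster, and the volumes sum to at most $\mu$.

**Lemma 7.** *In $\widetilde O(T+n^\gamma/B)$ rounds, for every region that contains a cell, some commonly known node learns the summary of that region.*

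*Proof.* All regions work in parallel. Fix a region $U$ and a Gomory–Hu tree of $H[U]$ [25]. This is a tree on $U$ in which each edge $ab$ has weight $\lambda(a,b)$, and deleting that edge splits $U$ into two sets joined by exactly $\lambda(a,b)$ edges of $H[U]$.

We maintain a partition of this tree into connected *clusters*, which themselves form a tree. Each cluster $S$ has a representative $a(S)\in S$. If $S$ contains a cell, it also has a *holder* cell $c(S)\in S$ and an integer *rate* $r(S)\ge1$. With $\rho=(8\Lambda+3)\rho_0$, the invariants are:

- **(a)** If a tree edge of weight $w$ joins $S$ and $S'$, then $\lambda(a(S),a(S'))\ge w$.
- **(b)** $r(S)\le\Delta_{c(S)}$ and $r(S)\le\lambda(c(S),a(S))$.
- **(c)** The leader of $c(S)$ stores a description of $S$ of at most $\rho\,r(S)\,\mathrm{vol}(S)$ bits.

Initially the clusters are singletons. A cell $C$ is its own holder, has rate $\Delta_C$, and is described by its at most $\Delta_C|V_C|$ edges. The invariants hold. While there are $t\ge2$ clusters, we run the following phase.

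*Choosing groups.* At least $t/2+1$ clusters have degree at most two in the tree of clusters. At most one cluster has volume above $\mathrm{vol}(U)/2$. By two-coloring the tree, we find at least $t/4$ pairwise nonadjacent clusters of degree at most two and volume at most $\mathrm{vol}(U)/2$. Call them *active*.

Each active cluster joins the neighbor across its heaviest tree edge. This forms groups, each consisting of an inactive cluster $S_0$ and the active clusters that join it. Each group will become one cluster with representative $a(S_0)$.

Invariant (a) is preserved. Indeed, if an active cluster has an edge of weight $w$ to $S_0$ and an edge of weight $w'\le w$ to $S'$, then $S'$ is inactive, and $\lambda(a(S_0),a(S'))\ge w'$ by (5).

*Compressing.* Let $S$ be an active cluster that contains a cell and joins $S_0$ across an edge of weight $w\ge1$. Every edge of $H[U]$ leaving $S$ crosses the cut defined by one of the at most two tree edges leaving $S$. Thus $\delta_U(S)\le2w$. By (3) and (4),
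$$|X(S)|\le\delta_U(S)+b_U(S)\le(8\Lambda+2)w.$$
By (2) and (3), the summary of $S$ has at most $\rho\,w\,\mathrm{vol}(S)$ bits. If $r(S)>w$, the holder replaces its description by this summary, using Lemma 4, and we set $r(S)=w$.

Now (a), (b) and (5) show that every member $S$ of the group that has a holder, including $S_0$, satisfies
$$r(S)\le\lambda(c(S),a(S_0)).\tag{6}$$

*Sending.* Groups without cells send nothing. In any other group, let $S^*$ be a member of largest rate. By (5) and (6), every other member $S$ with a holder has $\lambda(c(S),c(S^*))\ge r(S)$. It splits its description evenly over $r(S)$ paths given by Lemma 6, and sends it to $c(S^*)$, one bit per packet.

The new cluster takes the holder and rate of $S^*$, and its description is the concatenation of those of its members. Invariant (b) follows from (6). Invariant (c) follows because $r(S^*)$ is the largest rate in the group.

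*Cost.* Each path of $S$ carries at most $\rho\,\mathrm{vol}(S)$ packets. Clusters are disjoint, so an edge of $H$ carries at most $2\rho\mu$ packets in the phase. By (b) and (c), a holder $C$ sends or receives at most $\rho\mu\Delta_C$ packets. Lemma 3 applies with $Q=2\rho\mu=\widetilde O(n^\gamma)$ and $h=O(T\log n)$.

Each phase removes at least a quarter of the clusters. After $O(\log n)$ phases one leader holds a description of $U$, and Lemma 4 gives the summary. ∎

*Proof of Theorem 1.* By (3) and Lemma 5, every union $S$ of regions has $|X(S)|=\widetilde O(n/T)$. Its summary therefore has at most $M=\widetilde O((n/T)^\alpha n^\beta)$ bits.

Regard the summaries from Lemma 7 as tokens on the BFS tree. All but at most one can be paired along edge-disjoint tree paths: work upward from the leaves, passing at most one unpaired token to each parent. In each pair, one summary is pipelined to the other in $O(D+M/B)$ rounds, and the two are merged by Lemma 4.

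After $O(\log n)$ repetitions, one node has the summary of $G$ for the separation $(V,\emptyset)$. It broadcasts this summary, which determines $f(G)$. The costs of all steps add up to (1). ∎

## 5 The Hardest Problems of Each Class

We now prove that every term of Theorem 1 is needed. From here on, $c$ is a sufficiently large constant.

**Theorem 8.** *Fix $\alpha\ge1$ and $0\le\beta\le1$. There is a problem with exponents $(\alpha,\beta)$ that, for all $B\ge1$ and $c\log n\le D<n$, requires $\widetilde\Omega(D+\Phi_{\alpha,\beta}(n,B))$ rounds on $n$-node networks of diameter at most $D$.*

We use a variant of the networks of [3, 4]. For $\ell\ge2$ and $k\ell\le n/8$, the network $N(k,\ell)$ has two cliques $V_0$ and $V_\ell$ of $\lfloor n/4\rfloor$ nodes each, joined by $k$ disjoint paths of length $\ell$. For $0<j<\ell$, let $V_j$ consist of the nodes at distance $j$ from $V_0$ along these paths.

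Add a balanced binary tree with leaves $0,\dots,\ell$, and join leaf $j$ to all of $V_j$. Attach any remaining nodes to leaf $0$. The diameter is $O(\log n)$.

**Lemma 9.** *Suppose the labels inside $V_0$ depend only on $x$, those inside $V_\ell$ depend only on $y$, and all other labels of $N(k,\ell)$ are fixed. Suppose the output determines a function of $(x,y)$ of randomized communication complexity $\Omega(M)$. Then the number of rounds is*
$$\widetilde\Omega\Big(\frac{M}{kB}+\min\Big\{\ell,\frac MB\Big\}\Big).$$

*Proof.* Give position $j$ to $V_j$, and position $0$ to the attached nodes. Give each tree node the number of its leftmost leaf as its position. For each $j$, only $O(\log n)$ tree edges join positions at most $j$ to positions above $j$. All other edges change the position by at most one.

Cutting after position $0$ turns a $t$-round algorithm into a protocol with $O(tB(k+\log n))$ bits. This gives the first term.

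For the second term, assume $t\le\ell/2$. After round $i$, Alice will know the states at positions at most $\ell-1-i$, and Bob those at positions at least $i+1$. This holds for $i=0$. To simulate round $i+1$, Alice lacks only the messages from positions at least $\ell-i$ to positions at most $\ell-2-i$. These use $O(\log n)$ tree edges, and Bob knows the states of their senders. Bob's case is symmetric. After $O(tB\log n)$ bits, Alice knows the output at position $0$. ∎

Say that a multigraph *fits* a network $N$ if each of its edges joins two neighbors of $N$, and every vertex has the same degree as in $N$. The *parity* of a pair of vertices is the number of edges labelled $1$ between them, modulo $2$.

Fitting costs only $\widetilde O(|X|+1)$ bits of summary. Alice reports whether she has an edge outside $N$ or an interior vertex of the wrong degree, and otherwise she sends her degrees on $X$. In the latter case, since her graph is simple,
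$$\text{all neighbors in }N\text{ of interior vertices lie in }W.\tag{7}$$

**Lemma 10.** *For each network $N(k,\ell)$ there is a problem with exponents $(\alpha,\beta)$ to which Lemma 9 applies with $M=\Omega(\min\{n^2,k^\alpha n^\beta\})$.*

*Proof.* Let $\eta=\min\{2,\alpha+\beta\}$. Fix a graph $\Gamma$ on $\lfloor n/4\rfloor$ vertices that has $\Omega(n^\eta)$ edges, and in which any $j$ vertices span $O(j^\eta+j\log n)$ edges. A random graph with edge probability $n^{\eta-2}$ has these properties, by Chernoff and union bounds.

Choose $M=\min\{|E(\Gamma)|,\lfloor k^\alpha n^\beta\rfloor\}$ edges of $\Gamma$, with copies $e_i$ in $V_0$ and $e_i'$ in $V_\ell$. Let $x_i$ and $y_i$ be their parities. The value of the problem is $\sum_i x_iy_i\bmod2$ if the input fits $N(k,\ell)$, and $0$ otherwise. Inner product has randomized communication complexity $\Omega(M)$ [26], so Lemma 9 applies.

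To bound the summaries we may assume (7). In particular, a clique that meets the interior is contained in $W$. There are three cases.

- *Neither clique meets the interior.* Alice's edges on the chosen pairs lie within $X$. She sends her parities for the $\widetilde O(|X|^\eta)$ chosen pairs within $X$.
- *Both cliques meet the interior.* Bob's edges on the chosen pairs lie within $X$. Alice sends her two parities for each of the $\widetilde O(|X|^\eta)$ indices $i$ with $e_i$ or $e_i'$ within $X$. She also sends the inner product over the other indices.
- *Exactly one clique meets the interior.* Follow each of the $k$ paths from that clique. By (7), its first vertex outside the interior lies in $X$. Thus $|X|\ge k$ and $|W|\ge\lfloor n/4\rfloor$. Alice sends all her $2M=O(|X|^\alpha|W|^\beta)$ parities.

Since $|X|^\eta\le|X|^\alpha|W|^\beta$, the problem has exponents $(\alpha,\beta)$. ∎

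**Lemma 11.** *There is a problem with exponents $(1,0)$ that, for all $B$, requires $\Omega(n/B)$ rounds on a network of diameter $O(\log n)$.*

*Proof.* Fix a bounded-degree expander $N$ on $V$. Fix a code $\mathcal C\subseteq\{0,1\}^{E(N)}$ with $2^{\Omega(n)}$ words and distance $\Omega(n)$. For $\mathcal A\subseteq\mathcal C$, let $f_{\mathcal A}$ accept the inputs that fit $N$ and whose vector of parities is in $\mathcal A$.

Assume (7). Expansion gives $\min\{|I|,|V\setminus W|\}=O(|X|)$. If $|I|=O(|X|)$, Alice sends her whole graph. Otherwise Bob can affect only the $O(|X|)$ coordinates within $V\setminus I$. If their number is below the distance of the code, at most one word of $\mathcal A$ agrees with Alice on the other coordinates. She then sends the parities that Bob must have, or reports that there is no such word. In the remaining case $|X|=\Omega(n)$, and she again sends her whole graph. So every $f_{\mathcal A}$ has exponents $(1,0)$.

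Consider $t$-round algorithms on $N$ with labels in $\{0,1\}$. A node sees $O(tB+1)$ bits, so there are at most $2^{n2^{O(tB+1)}}$ deterministic algorithms. For a uniformly random $\mathcal A$, each of them is correct on two thirds of $\mathcal C$ with probability $2^{-\Omega(|\mathcal C|)}$.

For a small constant $\varepsilon>0$, a union bound gives one $\mathcal A$ that defeats all of them whenever $tB\le\varepsilon n$. A randomized algorithm for $f_{\mathcal A}$ with $tB\le\varepsilon n$ would yield such a deterministic algorithm by fixing its random bits. ∎

*Proof of Theorem 8.* The problem is the tuple of the following values:

- the problems of Lemma 10, for all admissible $k$ and $\ell$ that are powers of two;
- the problem of Lemma 11;
- the parity of the number of edges labelled $1$.

There are $O(\log^2n)$ components, so the tuple has exponents $(\alpha,\beta)$.

The last component needs $\Omega(D)$ rounds, and Lemma 11 gives $\Omega(n/B)$. If $\gamma>1$, take $\ell=2$ and $k=\Theta(n^{(2-\beta)/\alpha})$. Then $M=\Omega(n^2)$, and the first term of Lemma 9 is $\widetilde\Omega(n^\gamma/B)$.

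Finally, let $T_0=(n^{\alpha+\beta}/B)^{1/(\alpha+1)}\le n$. If $T_0<1$, this term is absorbed by $D$. Otherwise take $\ell=\Theta(T_0)$ and $k=\Theta(n/\ell)$. Then $k^\alpha n^\beta/B=\Theta(T_0)$, and the second term of Lemma 9 is $\widetilde\Omega(\min\{T_0,n^2/B\})$. ∎

## 6 Minimum Weight Cycle

Here edges have positive integer weights bounded by a polynomial in $n$, and possibly directions. Communication is always bidirectional. The task is to compute the least weight of a cycle.

**Theorem 12.** *Minimum Weight Cycle, directed or undirected, can be solved in $\widetilde O(D+n/B+(n^2/B)^{1/3})$ rounds. For $c\log n\le D<n$ this is optimal up to polylogarithmic factors, for every $B$.*

*Proof.* Alice sends the least weight of a cycle of $F$, and the distances in $F$ between all pairs in $X$. Any other cycle of $F+R$ consists of an edge $e$ of $R$ and a path between its ends in $F+R-e$. Bob can compute the least weight of such a path from Alice's distances. So the exponents are $(2,0)$, and Theorem 1 applies.

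For the lower bound, let $x,y\in\{0,1\}^{k\times k}$. Name the paths of $N(2k,\ell)$ as $P_1,\dots,P_k,P'_1,\dots,P'_k$. Direct each $P_i$ toward $V_0$ and each $P'_j$ toward $V_\ell$. Assign weights as follows:

- path edges have weight $1$;
- in $V_0$, the edge from $P_i$ to $P'_j$ has weight $n$ if $x_{ij}=1$;
- in $V_\ell$, the edge from $P'_j$ to $P_i$ has weight $n$ if $y_{ij}=1$;
- all other edges have weight $3n$ and a fixed direction.

With or without directions, a cycle of weight below $3n$ uses exactly two edges of weight $n$, and they join the same two paths. Such a cycle exists exactly when $x_{ij}=y_{ij}=1$ for some $i,j$. Set disjointness needs $\Omega(k^2)$ bits [26], so Lemma 9 applies with $M=k^2$.

Taking $\ell=2$ and $k=\Theta(n)$ gives $\widetilde\Omega(n/B)$. For $B\le n^2$, taking $\ell=\Theta((n^2/B)^{1/3})$ and $k=\Theta(n/\ell)$ gives $\widetilde\Omega((n^2/B)^{1/3})$. A triangle at the far end of a path gives $\Omega(D)$. ∎

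## 7 Rank and Maximum Matching

A *matrix on the network* has rows and columns indexed by $V$, and its nonzero off-diagonal entries lie on edges. Formally, the label of $uv$ specifies contributions to the entries indexed by $\{u,v\}\times\{u,v\}$, and $A(G)$ is the sum of all contributions. Each node can place its diagonal entry on one of its edges.

**Theorem 13.** *Let $p\le\mathrm{poly}(n)$ be prime. The rank and determinant of a matrix over $\mathbb F_p$ on the network can be computed in $\widetilde O(D+n/B+(n^2/B)^{1/3})$ rounds. For $c\log n\le D<n$ this is optimal up to polylogarithmic factors, even for deciding singularity.*

*Proof.* Bob's matrix is zero on interior rows and columns. Without knowing it, Alice can therefore add multiples of interior rows to other rows and permute the interior rows, and likewise for columns. These operations preserve the rank of the sum, and they preserve its determinant up to a sign that she knows.

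While some unused interior row and unused interior column meet in a nonzero entry, she uses that entry as a pivot to clear its row and column. Afterwards the unused interior rows are supported on the columns $X$, so she can make all but $|X|$ of them zero. She does the same for the unused interior columns.

She sends the number of pivots, their signed product, and the remaining matrix of order at most $2|X|$. Hence the exponents are $(2,0)$.

For the lower bound, use the directed paths of Theorem 12. Let $Z$ have entry $1$ on each path arc. Put a $k\times k$ matrix $Z_1$ on the arcs from the $P_i$ to the $P'_j$ in $V_0$, and a matrix $Z_2$ on the arcs from the $P'_j$ to the $P_i$ in $V_\ell$. All other entries are zero.

A vector fixed by $Z$ is constant along each path and zero elsewhere. So $\mathrm{Id}-Z$ is singular exactly when $\mathrm{Id}-Z_1Z_2$ is. For even $k$ and matrices $x,y$ of order $k/2$, choose
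$$Z_1=\begin{pmatrix}\mathrm{Id}-x&-\mathrm{Id}\\0&0\end{pmatrix},\quad Z_2=\begin{pmatrix}\mathrm{Id}&0\\y&0\end{pmatrix},\quad\text{so that}\quad \mathrm{Id}-Z_1Z_2=\begin{pmatrix}x+y&0\\0&\mathrm{Id}\end{pmatrix}.$$
Sun and Wang [27] proved that deciding whether $x+y$ is singular over $\mathbb F_p$ needs $\Omega(k^2\log p)$ bits of randomized communication. We conclude by Lemma 9, with the parameters of Theorem 12. A distant diagonal entry gives $\Omega(D)$. ∎

**Theorem 14.** *A maximum cardinality matching of any subgraph of the network can be constructed in $\widetilde O(D+n/B+(n^2/B)^{1/3})$ rounds, with high probability.*

*Proof.* Let $A$ be the skew-symmetric Tutte matrix of the subgraph, with independent random values from $\mathbb F_p$, where $p$ is a sufficiently large polynomial in $n$. The rank of a Tutte matrix is always at most twice the matching number, and equality holds with high probability [28].

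We extend the rank problem by letting labels mark endpoints, whose rows and columns are then deleted. The exponents remain $(2,0)$: Alice deletes her marked interior vertices and reports her marks on $X$. Bob can mark any subset of $X$ using loops. The summary of an unmarked $F$ therefore determines the rank of the principal submatrix $A(F)[K]$ for every $I\subseteq K\subseteq W$.

Run the algorithm of Theorem 1 on this problem, with no marks. Then go through its merges in reverse order. Each merged set $S$ receives a set $K(S)\subseteq W(S)$ containing its interior, starting with $K=V$ for the whole graph. We claim that if the summary of $S$ was computed from parts $S_1,\dots,S_j$, then there are pairwise disjoint such sets $K(S_i)\subseteq K(S)$ with
$$\sum_i\operatorname{rank}A(F(S_i))[K(S_i)]\ \ge\ \operatorname{rank}A(F(S))[K(S)].$$

A skew-symmetric matrix has a nonsingular principal submatrix whose order is its rank. Let $K'\subseteq K(S)$ index one for the matrix on the right. The Pfaffian of a sum expands as
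$$\operatorname{Pf}A(F(S))[K']=\sum_{K'=K_1\sqcup\dots\sqcup K_j}\pm\prod_i\operatorname{Pf}A(F(S_i))[K_i].$$
Some term is nonzero, and in that term $K_i\subseteq W(S_i)$. Adding the interior of $S_i$ to $K_i$ keeps the sets disjoint and does not decrease any rank. This proves the claim.

The node that performed the merge can find such sets from the description it held. Each $K(S_i)$ is specified by $|X(S_i)|$ bits, which are sent back along the route of that part. By (3), these messages fit within the size bounds used for the forward transfers.

Finally, the leader of each cell $C$ chooses a maximum matching among the subgraph's edges of $C$ within $K(\{C\})$, and informs their endpoints by Lemma 2. The union is a matching of size at least $\frac12\operatorname{rank}A$. ∎

## 8 Spanning Trees and Exact Matching

Over the integers, or over polynomials, elimination produces $|X|^2$ entries of about $|W|$ bits each. A reduced basis saves a factor of $|X|$.

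**Theorem 15.** *The determinant of a matrix on the network can be computed exactly in $\widetilde O(D+n/\sqrt B)$ rounds, with high probability, in each of two cases: the entries are integers of $O(\log n)$ bits, or they are polynomials of degree at most one in $\mathbb F_p[z]$ with $p\le\mathrm{poly}(n)$.*

*Proof.* We show that the exponents are $(1,1)$. Let $k=|X|$ and $\nu=|W|$. Split Alice's $\nu\times\nu$ matrix into interior and boundary columns as $[A_I\mid A_X]$. Let $J$ consist of the columns of the $\nu\times\nu$ identity indexed by $X$. The whole matrix has the form
$$\begin{pmatrix}A_I&A_X+JR_1&JR_2\\0&R_3&R_4\end{pmatrix},$$
where Bob knows $R_1,\dots,R_4$.

Both rings are Euclidean. So Alice can find a unimodular $Q$ such that $QA_I$ is upper triangular, with its last $k$ rows zero. Let $g$ be the product of its diagonal entries divided by $\det Q$. Let $L=[L_1\mid L_2]$ be the last $k$ rows of $Q[A_X\mid J]$. The determinant of the whole matrix is
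$$g\cdot\det\begin{pmatrix}L_1+L_2R_1&L_2R_2\\R_3&R_4\end{pmatrix}.$$

If $g=0$ or $L$ has rank below $k$, Alice reports that the determinant is zero. Otherwise, $g$ times any $k\times k$ minor of $L$ is a maximal minor of $[A_I\mid A_X\mid J]$. Hence $g$ and all these minors have degree at most $\nu$ in the polynomial case, and absolute value $n^{O(\nu)}$ in the integer case.

Alice may apply further unimodular row operations to $L$, adjusting $g$ by a unit.

- Over $\mathbb F_p[z]$, a matrix of full row rank has a row-reduced form whose row degrees sum to the largest degree of a maximal minor [29]. Here that sum is at most $\nu$.
- Over $\mathbb Z$, the row lattice of $L$ has determinant $n^{O(\nu)}$ by the Cauchy–Binet formula. A lattice of rank $k$ has a basis whose product of lengths is at most $k^{O(k)}$ times its determinant [30]. The logarithms of these lengths thus sum to $O(\nu\log n)$.

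Each row has $2k$ entries. In both cases, $g$ and $L$ fit in $O((k+1)\nu\log n)$ bits, and Theorem 1 applies. ∎

**Corollary 16.** *In $\widetilde O(D+n/\sqrt B)$ rounds, with high probability, the nodes can compute the exact number of spanning trees of the network. If edges are colored red and blue, they can also decide, for every $j$, whether there is a perfect matching with exactly $j$ red edges.*

*Proof.* By the matrix-tree theorem, adding $1$ to one diagonal entry of the Laplacian gives a matrix whose determinant is the number of spanning trees.

For the second claim, multiply the red entries of a random Tutte matrix by $z$. Its determinant is the square of its Pfaffian, so it determines the Pfaffian up to sign. The coefficient of $z^j$ in the Pfaffian is a nonzero polynomial in the edge values exactly when the required matching exists. By the Schwartz–Zippel lemma, all nonzero coefficients remain nonzero with high probability. ∎

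## 9 Conclusion

We determined, up to polylogarithmic factors and for diameters that are at least logarithmic, the worst-case tradeoff between bandwidth and rounds for problems with exponents $(\alpha,\beta)$. An upper bound for a new problem now follows from a one-way protocol, with no distributed argument.

Several questions remain. We do not know whether the bounds for maximum matching and for the problems of Section 8 are tight. Lemma 11 shows that small summaries alone cannot remove the term $n/B$, so a general explanation of the bound $\sqrt{n/B}$ for MST needs a further hypothesis. It would also be interesting to know what tradeoffs follow from interactive two-party protocols.

## References

1. D. Olivetti. How bandwidth affects the CONGEST model. arXiv:1704.06092, 2017.
2. S. Frischknecht, S. Holzer, R. Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.
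3. D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. SIAM J. Comput., 2000.
4. A. Das Sarma et al. Distributed verification and hardness of distributed approximation. SIAM J. Comput., 2012.
5. K. Censor-Hillel, S. Khoury, A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. arXiv:1705.05646.
6. N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, A. Paz. Hardness of distributed optimization. arXiv:1905.10284.
7. J. Draisma, E. Kushilevitz, E. Weinreb. Partition arguments in multiparty communication complexity. arXiv:0909.5684.
8. M. Fellows, M. Langston. An analogue of the Myhill–Nerode theorem and its use in computing finite-basis characterizations. FOCS 1989.
9. R. Lipton, D. Rose, R. Tarjan. Generalized nested dissection. SIAM J. Numer. Anal., 1979.
10. B. Jauregui, J. Li, P. Montealegre, I. Todinca. Distributed treewidth computation and Courcelle's theorem in the CONGEST model. arXiv:1805.10708.
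11. R. Ben Basat, K. Censor-Hillel, Y.-J. Chang, W. Han, D. Leitersdorf, G. Schwartzman. Bounded memory in distributed networks. arXiv:2506.11644.
12. S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. arXiv:2012.15675.
13. V. Manoharan, V. Ramachandran. Near optimal bounds for replacement paths and related problems in the CONGEST model. arXiv:2205.14797.
14. T. Izumi, N. Kitamura, Y. Yamaguchi. A nearly linear-time distributed algorithm for exact maximum matching. SODA 2024.
15. F. Le Gall. Further algebraic algorithms in the congested clique model and applications to graph-theoretic problems. arXiv:1608.02674.
16. Y.-J. Chang, Y. Chen, D. Dey, G. Mishra, H. T. Nguyen, B. Sanchez. Optimal distributed replacement paths. arXiv:2502.15378.
17. Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020, arXiv:2007.14898.
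18. M. Ghaffari, F. Kuhn, H.-H. Su. Distributed MST and routing in almost mixing time. PODC 2017.
19. Y.-J. Chang, H.-H. Su. Narrowing the LOCAL–CONGEST gaps in sparse networks via expander decompositions. arXiv:2205.08093.
20. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994.
21. G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. SODA 2021.
22. P. Kolman, C. Scheideler. Improved bounds for the unsplittable flow problem. J. Algorithms, 2006.
23. G. Miller, J. Reif. Parallel tree contraction and its application. FOCS 1985.
24. A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput., 1989.
25. R. Gomory, T. C. Hu. Multi-terminal network flows. J. SIAM, 1961.
26. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
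27. X. Sun, C. Wang. Randomized communication complexity for linear algebra problems over finite fields. STACS 2012.
28. L. Lovász. On determinants, matchings, and random algorithms. FCT 1979.
29. G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. SIAM J. Control, 1975.
30. J. Lagarias, H. Lenstra, C. Schnorr. Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. Combinatorica, 1990.
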